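\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Efficiency of double perturbed pairwise comparison matrices:
a short proof by triads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weight vector is efficient for a pairwise comparison matrix if the ratios of
no other weight vector fit every element at least as well and some element
better. A matrix is double perturbed if it agrees with a consistent one outside
two reciprocal pairs of elements. \'Abele-Nagy, Boz\'oki and Reb\'ak proved that
the principal right eigenvector of such a matrix is efficient. We give a short,
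self-contained proof. The criteria can be numbered so that
$a_{ij}a_{jk}a_{ki}\le 1$ whenever $i<j<k$, and this inequality alone makes the
eigenvector efficient. The same argument applies to any number of perturbed
pairs, provided that no two of them share an index.

\medskip\noindent
\textbf{Keywords:} pairwise comparison matrix, eigenvector method, efficiency,
triad
\end{abstract}

\section{Introduction}

In multi-attribute decision making, the weights of $n$ criteria are often
inferred from estimates of their ratios. The estimates form a pairwise
comparison matrix (PCM), that is, a positive $n\times n$ matrix
$\mathbf{A}=[a_{ij}]$ with $a_{ij}a_{ji}=1$ for all $i,j$. A PCM is consistent
if $a_{ij}a_{jk}=a_{ik}$ for all $i,j,k$. Saaty's eigenvector method
\cite{Saaty} takes as weights the coordinates of the principal right
eigenvector $\mathbf{w}^{EM}$. This is the positive vector, unique up to scale
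by Perron's theorem, with
$\mathbf{A}\mathbf{w}^{EM}=\lambda_{\max}\mathbf{w}^{EM}$ and
$\lambda_{\max}>0$.

One would like the weights to be efficient: it should be impossible to bring one
ratio $w_i/w_j$ closer to $a_{ij}$ at no cost elsewhere. Blanquero, Carrizosa
and Conde \cite{BCC} found that $\mathbf{w}^{EM}$ can fail this test.
\'Abele-Nagy and Boz\'oki \cite{AB} showed that it passes when $\mathbf{A}$
arises from a consistent PCM by changing one reciprocal pair of elements, and
\'Abele-Nagy, Boz\'oki and Reb\'ak \cite{ABR} showed the same for two pairs. The
present paper reproves the latter theorem. The only facts needed about
$\mathbf{w}^{EM}$ are its positivity and its defining equation.

Section 2 contains the definitions, a review of earlier proofs and an example.
Section 3 gives the whole proof, followed by an extension. Section 4 concludes.

\section{Efficiency, perturbed matrices and triads}

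We assume $n\ge3$, as smaller PCMs are consistent.

\begin{definition}\label{def:eff}
A positive vector $\mathbf{w}$ is \emph{efficient} for the PCM $\mathbf{A}$ if
there is no positive vector $\mathbf{w}'$ that satisfies
\begin{equation}\label{eq:dom}
\left|a_{ij}-\frac{w'_i}{w'_j}\right|\le\left|a_{ij}-\frac{w_i}{w_j}\right|
\qquad\text{for all } i,j
\end{equation}
with at least one strict inequality.
\end{definition}

\begin{remark}\label{rem:perm}
Renumbering the criteria permutes the rows and columns of $\mathbf{A}$, the
coordinates of $\mathbf{w}^{EM}$ and the inequalities \eqref{eq:dom} in the same
way. Hence it does not affect the efficiency of $\mathbf{w}^{EM}$.
\end{remark}

\begin{definition}\label{def:double}
A PCM $\mathbf{A}$ is \emph{double perturbed} if $a_{ij}=p_{ij}c_{ij}$, where
$[c_{ij}]$ is a consistent PCM and $p_{ij}=1$ unless $\{i,j\}$ is one of two
given pairs of indices, called the \emph{perturbed pairs}.
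\end{definition}

Necessarily $p_{ij}>0$ and $p_{ji}=1/p_{ij}$. The factors of the perturbed pairs
may equal $1$, so consistent and simple perturbed PCMs are included. As in
\cite{ABR}, we speak of \emph{Case 1} if the perturbed pairs have a common index
and of \emph{Case 2} if they are disjoint.

The usual tool for proving efficiency is the theorem of Blanquero, Carrizosa and
Conde \cite[Corollary 10]{BCC}: $\mathbf{w}$ is efficient exactly when the
digraph with an arc $i\to j$ whenever $i\ne j$ and $w_i/w_j\ge a_{ij}$ is
strongly connected. \'Abele-Nagy, Boz\'oki and Reb\'ak \cite{ABR} split Case 2
into $n=4$ and $n\ge5$, compute the characteristic polynomials, and derive 13
formulas for the eigenvector. They then orient arcs in 28 lemmas and exhibit a
cycle through all nodes in each of 14 parameter regions. Furtado \cite{F} later
described all efficient vectors of a double perturbed PCM. Fernandes and Furtado
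\cite{FF} and Fernandes and Palheira \cite{FP} studied the eigenvector when three
perturbed elements lie in a $2\times2$ submatrix off the diagonal. For these
three papers we rely on the accounts in \cite[Section 7]{BC} and \cite{FJhull}.

The closest work, and the simplest earlier proof known to us, is due to Furtado
and Johnson. They avoid eigenvector formulas by treating all nonzero nonnegative
combinations of the columns of $\mathbf{A}$ at once. When the perturbations lie
in one row and the matching column, which covers Case 1, they sort the perturbed
elements and verify the arcs of a cycle through all nodes by three computations
\cite[Theorem 13]{FJsing}. They obtain Case 2 from a characterization for certain
triple perturbed PCMs \cite[Sections 4 and 5]{FJhull}. That argument reduces the
size to $4$ or $5$ and treats the two sizes separately, with further case
distinctions. It uses the description of the efficient vectors of $3\times3$
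PCMs and a theorem that builds up efficiency from principal submatrices.

We borrow three ideas from these works: a cycle through all nodes certifies
efficiency \cite{ABR,BCC,FJcycle}, its inequalities can be checked column by
column \cite{FJhull,FJsing}, and in Case 1 the perturbations should be sorted
\cite{FJsing}. None of their results is assumed. What we add is a single
condition that yields the cycle in both cases and in every size. It concerns the
products $a_{ij}a_{jk}a_{ki}$ along \emph{triads} $(i,j,k)$, the familiar local
measures of inconsistency. Consistency means that all these products equal $1$.
We ask only for a one-sided bound.

\begin{definition}\label{def:ordered}
A PCM $\mathbf{A}$ is \emph{triad ordered} if
\begin{equation}\label{eq:triad}
a_{ij}a_{jk}a_{ki}\le1\qquad\text{for all } i<j<k.
\end{equation}
\end{definition}

The next example shows the mechanism of the proof.

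\begin{example}
Consider the following matrix of Case 2, for which $\lambda_{\max}=9/2$:
\[
\mathbf{A}=\begin{pmatrix}
1&1/4&1&1\\ 4&1&1&1\\ 1&1&1&1/4\\ 1&1&4&1
\end{pmatrix},\qquad
\mathbf{w}^{EM}=\begin{pmatrix}1\\2\\1\\2\end{pmatrix}.
\]
It is triad ordered, since each product in \eqref{eq:triad} is $1/4$. The ratios
$w_1/w_2$, $w_2/w_3$, $w_3/w_4$, $w_4/w_1$ equal $1/2,\,2,\,1/2,\,2$, and they
all exceed their targets $1/4,\,1,\,1/4,\,1$. The product of these four ratios is
$1$ for every weight vector. So if one of them is lowered, another rises and
moves away from its target.
\end{example}

\section{Main result: efficiency follows from ordering the triads}

\begin{theorem}[{\'Abele-Nagy, Boz\'oki and Reb\'ak \cite[Theorem 3]{ABR}}]
\label{thm:main}
If $\mathbf{A}$ is a double perturbed PCM, then $\mathbf{w}^{EM}$ is efficient
for $\mathbf{A}$.
\end{theorem}

By Remark \ref{rem:perm}, the theorem is the combination of the following two
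lemmas.

\begin{lemma}\label{lem:order}
Every double perturbed PCM is triad ordered after a suitable renumbering of the
criteria.
\end{lemma}

\begin{proof}
The consistent factors cancel along a triad, so
$a_{ij}a_{jk}a_{ki}=p_{ij}p_{jk}/p_{ik}$. We therefore need a numbering with
$p_{ij}p_{jk}\le p_{ik}$ for all $i<j<k$.

\emph{Case 1.} Give the common index the number $1$, and number the others so
that $p_{12}\le p_{13}\le\dots\le p_{1n}$. The required inequality reads
$p_{1j}\le p_{1k}$ if $i=1$, and $1\le1$ if $i>1$.

\emph{Case 2.} Number the perturbed pairs $\{1,2\}$ and $\{3,4\}$, choosing the
order within each pair so that $p_{12}\le1$ and $p_{34}\le1$. Then
$p_{ij}\le1$ and $p_{jk}\le1$, while $p_{ik}=1$ because $k-i\ge2$.
\end{proof}

\begin{lemma}\label{lem:eff}
If $\mathbf{A}$ is a triad ordered PCM, then $\mathbf{w}^{EM}$ is efficient for
$\mathbf{A}$.
\end{lemma}

\begin{proof}
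Write $\mathbf{w}=\mathbf{w}^{EM}$ and read the index $n+1$ as $1$. We first note
that
\begin{equation}\label{eq:rows}
a_{i,i+1}\,a_{i+1,k}\le a_{ik}\qquad\text{for all } 1\le i,k\le n.
\end{equation}
For $k\in\{i,i+1\}$ this is an equality. For any other $k$, the triad $(i,i+1,k)$
is a cyclic shift of an increasing triad. Such a shift does not change the
product in \eqref{eq:triad}, so $a_{i,i+1}a_{i+1,k}a_{ki}\le1$, which is
\eqref{eq:rows}.

Multiply \eqref{eq:rows} by $w_k$ and sum over $k$. This gives
$a_{i,i+1}\lambda_{\max}w_{i+1}\le\lambda_{\max}w_i$, that is,
\begin{equation}\label{eq:cycle}
a_{i,i+1}\le\frac{w_i}{w_{i+1}}\qquad\text{for all } 1\le i\le n.
\end{equation}

Now let a positive vector $\mathbf{w}'$ satisfy \eqref{eq:dom}. By
\eqref{eq:cycle}, a ratio larger than $w_i/w_{i+1}$ would be farther from
$a_{i,i+1}$. Hence $w'_i/w'_{i+1}\le w_i/w_{i+1}$ for every $i$, or equivalently
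\[
\frac{w'_1}{w_1}\le\frac{w'_2}{w_2}\le\dots\le\frac{w'_n}{w_n}\le\frac{w'_1}{w_1}.
\]
Thus $\mathbf{w}'$ is a multiple of $\mathbf{w}$, and no inequality in
\eqref{eq:dom} is strict.
\end{proof}

This completes the proof of Theorem \ref{thm:main}. The argument depends on how
the perturbed pairs are placed and not on their number, so it gives more.

\begin{corollary}\label{cor:many}
Let $\mathbf{A}$ be a PCM obtained from a consistent one by perturbing any number
of pairs, which either all contain a common index or are pairwise disjoint. Then
$\mathbf{A}\mathbf{x}$ is efficient for every nonzero nonnegative vector
$\mathbf{x}$. In particular, $\mathbf{w}^{EM}$ is efficient.
\end{corollary}

\begin{proof}
For pairs with a common index, Case 1 of Lemma \ref{lem:order} applies as
written. For $m$ disjoint pairs, number them $\{2r-1,2r\}$ with
$p_{2r-1,2r}\le1$ for $r=1,\dots,m$, and argue as in Case 2. So we may assume
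that $\mathbf{A}$ is triad ordered. Multiplying \eqref{eq:rows} by $x_k$ and
summing over $k$ gives \eqref{eq:cycle} for the positive vector
$\mathbf{w}=\mathbf{A}\mathbf{x}$. The last paragraph of the proof of Lemma
\ref{lem:eff} uses nothing else about $\mathbf{w}$. Finally,
$\mathbf{x}=\mathbf{w}^{EM}/\lambda_{\max}$ gives $\mathbf{w}=\mathbf{w}^{EM}$.
\end{proof}

For pairs with a common index, Corollary \ref{cor:many} is
\cite[Theorem 13]{FJsing}, and for two disjoint pairs it is contained in
\cite{FJhull}. We know of no earlier proof for three or more disjoint pairs. The
efficiency of $\mathbf{w}^{EM}$ in that situation was raised as a possibility in
\cite[Section 4]{ABR}.

\section{Conclusions}

The eigenvector of a double perturbed PCM is efficient because, in a suitable
numbering, all increasing triads deviate from consistency in the same direction.
Each row then dominates the cyclically next row multiplied by $a_{i,i+1}$, and
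the eigenvector inherits these $n$ inequalities. The proof needs no
characteristic polynomial, eigenvector formula, reduction to small matrices or
digraph theorem. Its only case distinction is whether the two perturbed pairs
meet.

Theorem \ref{thm:main} fails for three perturbed pairs in general
\cite[Example 1 and Section 4]{ABR}, and therefore so does Lemma
\ref{lem:order}. Lemma \ref{lem:eff}, however, places no bound on the number or
the size of the perturbations. Determining which other patterns of perturbed
pairs lead to a triad ordered matrix is a natural next step.

\end{document}
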